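# THE INVERSE PROBLEM FOR A GLOBAL COMPLEMENTARY VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\hat u$ minimize a functional $f$ over a closed convex set $S$ in Hilbert space. For each $w$ in a set $S^*$, Daniel [5] takes a quadratic minorant of $f$ that touches $f$ at $w$ and has prescribed Hessian $P_w$, and calls its minimum over $S$ the complementary value $f^*(w)$. Then $f^*$ is maximized at $\hat u$, and $f^*(\hat u)=f(\hat u)$. We ask whether this construction can be reversed. Does $f^*$ determine $f$, and which functionals occur as $f^*$?

We give a formula that recovers $f$ from $f^*$, $\hat u$ and $\nabla f(\hat u)$. It requires that $S^*$ be closed, convex and contain $S$, that $P_w$ be continuous and uniformly positive definite, and that $f$ satisfy mild regularity conditions. For constant $P$ and no constraints, we show that every continuous quasiconcave functional, with any chosen maximizer, comes from exactly one $f$. Moreover, no other continuous functionals have this property for all $P$. Existence extends to constrained problems under a necessary growth condition. Without constraints we also obtain a sharp stability estimate and a converse of Daniel's theorem.

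The difference $f-f^*$ is a regularized gap function [9]. The formula for $f^*$ is also that of the forward-backward envelope [10], in which, however, the quadratics lie above $f$. The closest inverse results known to us concern $\|\nabla f\|$. Boulmezaoud, Cieutat and Daniilidis [2] proved that $\|\nabla f\|$ determines, up to a constant, a convex $C^2$ function that is bounded below; see [12] for the nonsmooth case, [7, 13] for variants, and [6] for stability. These results do not apply directly here, since $f^*$ involves $f$ itself, with a sign for which uniqueness can fail (Example B). It is also shown in [2] that a $C^2$ function that is bounded below is convex if $\|\nabla f\|^2$ is convex. Our construction strengthens this criterion: it suffices that $f$ be $C^1$ and bounded below, and that $\|\nabla f\|$ have convex sublevel sets. It also shows that every continuous quasiconvex function with minimum zero is the norm of the gradient of a convex function.

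## 2. THE MAIN THEOREMS

Let $S\subset S^*$ be nonempty closed convex subsets of a real Hilbert space $H$. Let $w\mapsto P_w$ be a norm continuous map from $S^*$ to the bounded self-adjoint operators, with $P_w\ge\alpha I$ for some $\alpha>0$. We let $f$ be either $C^1$ on $S^*$, or continuous and convex on $H$. In both cases $f$ is locally Lipschitz on $S^*$, and the directional derivative $f'(w;v-w)$ is convex in $v$ and upper semicontinuous in $w$. For $w$ in $S^*$ put

$$q_w(v)=f(w)+f'(w;v-w)+\tfrac12\langle P_w(v-w),v-w\rangle,\qquad f^*(w)=\min_{v\in S}q_w(v),$$

and let $v_w$ be the minimizing point. If $S=H$ and $f$ is $C^1$, then

$$f^*(w)=f(w)-\tfrac12\langle P_w^{-1}\nabla f(w),\nabla f(w)\rangle. \tag{1}$$

We call $f$ *admissible* if the following conditions hold.

* We have $q_w\le f$ on $S^*$ for every $w$ in $S^*$, and $f^*$ is continuous.
* The functional $f$ has a minimizer $\hat u$ over $S$, at which it has a Fréchet gradient $\nu$.
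* Either (a) $S=H$ and $f$ is $C^1$, or (b) $f(w)=f(\hat u)+\langle\nu,w-\hat u\rangle+O(\|w-\hat u\|^2)$ as $w\to\hat u$ in $S^*$.

Continuity of $f^*$ is automatic when $f$ is $C^1$. By Taylor's formula, any $f$ satisfying the hypotheses of [5, Theorem 1], with $S^*=S$ and with $P_w$ as above, is admissible. For admissible $f$ we have $\langle\nu,v-\hat u\rangle\ge0$ on $S$ and $f^*\le f^*(\hat u)=f(\hat u)$.

**Theorem 1.** *Let $f$ be admissible, and define*

$$L(x,v)=\tfrac12\langle P_x(v-x),v-x\rangle+\langle\nu,v-\hat u\rangle+f^*(\hat u)-f^*(x).$$

*Then for every $w$ in $S^*$,*

$$f(w)=f^*(\hat u)+\langle\nu,w-\hat u\rangle+\inf\int_0^\infty e^t\,L\big(x(t),x(t)+x'(t)\big)\,dt. \tag{2}$$

*The infimum is over locally absolutely continuous paths with $x(0)=w$, $x+x'\in S$ almost everywhere, and $x(t)\to\hat u$ as $t\to\infty$. In particular, for given $S$, $S^*$ and $P_w$, an admissible $f$ is determined on $S^*$ by $f^*$, $\hat u$ and $\nu$.*

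*Proof:* We use the verification argument of dynamic programming. The point requiring care is the growing weight $e^t$. Translate so that $\hat u=0$, and put

$$E(x)=f(x)-f(0)-\langle\nu,x\rangle,\qquad g(x)=f^*(0)-f^*(x).$$

Since $q_0\le f$, we have $E(x)\ge\frac\alpha2\|x\|^2$ on $S^*$. Also $g\ge0$, and $L(x,v)\ge\frac\alpha2\|v-x\|^2+g(x)$ for $v$ in $S$.

We first show that, for some constant $C$,

$$E(x)\le C\big(\|x\|^2+g(x)\big)\quad\text{near }0. \tag{3}$$

In case (b) this is assumed. In case (a), formula (1) gives $\|\nabla f(x)\|^2\le2\|P_x\|(E+g)$, while $q_x(0)\le f(0)$ gives $E\le\|x\|\,\|\nabla f(x)\|$. Hence $E\le\|P_x\|\,\|x\|^2+\frac12(E+g)$, that is,

$$E(x)\le2\|P_x\|\,\|x\|^2+g(x)\quad\text{for all }x. \tag{4}$$

Consider a path from $w$ with $v=x+x'$ in $S$. It stays in $S^*$, because

$$x(t)=e^{-t}w+\int_0^te^{s-t}v(s)\,ds. \tag{5}$$

The definitions give, almost everywhere,

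$$\frac d{dt}E(x)+E(x)+L(x,v)=q_x(v)-f^*(x)\ge0. \tag{6}$$

Therefore $E(w)\le e^TE(x(T))+\int_0^Te^tL\,dt$ for all $T$. Suppose that $x(t)\to0$ and $\int_0^\infty e^tL\,dt<\infty$. Then $\liminf_{T\to\infty}e^Tg(x(T))=0$, and

$$e^T\|x(T)\|^2\le e^T\Big(\int_T^\infty\|x'\|\,dt\Big)^2\le\int_T^\infty e^t\|x'\|^2dt\to0 .$$

By (3), $\liminf e^TE(x(T))=0$. Thus $E(w)$ is at most the infimum in (2).

For the reverse inequality we may assume $w\ne0$. Fix $0<\eta\le\frac14$. Each $y$ in $S^*\setminus\{0\}$ has a relative neighborhood on which

$$q_x(v_y)-f^*(x)<\eta\min\big(E(x),E(x)^2\big).$$

Combine the points $v_y$ by a locally Lipschitz partition of unity, as in the usual construction of pseudo-gradient fields. Since $q_x$ is convex, this gives a locally Lipschitz map $V:S^*\setminus\{0\}\to S$ with $q_x(V(x))-f^*(x)\le\eta\min(E,E^2)$.

The equation $x'=V(x)-x$, $x(0)=w$, is locally solvable in $S^*\setminus\{0\}$, by the contraction principle applied to (5). Let $[0,T)$ be its maximal interval. By (6) we have $\frac d{dt}E\le-\frac34E$, and then, by (6) again,

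$$\int_0^Te^tL\,dt\le E(w)+\eta\int_0^Te^tE(w)^2e^{-3t/2}dt\le E(w)+2\eta E(w)^2 .$$

In particular the path has finite length, so it has a limit as $t\to T$. This limit is $0$: if $T=\infty$ because $E\to0$, and if $T<\infty$ by maximality. In the latter case we continue the path by $x=0$, at no cost. Now let $\eta\to0$. Q.E.D.

We turn to existence. A functional is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its negative is quasiconvex. The following lemma uses Perron's method, which was developed for Hamilton–Jacobi equations by Ishii [11]. We carry it out entirely within the class of convex functions, using a separating hyperplane in place of the customary local modification. A different route to convex solutions, by convex envelopes, is due to Alvarez, Lasry and Lions [1].

**Lemma.** *Let $\mu\in\{0,1\}$. Let $h:H\to[0,\infty]$ satisfy $h(0)=0$ and $h(v)\ge\frac12\|v\|^2$, and put $K(p)=\sup_v[-\langle p,v\rangle-h(v)]$. Let $g\ge0$ be continuous and quasiconvex on $H$, with $g(0)=0$. Suppose that either*

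*(a) $h(v)=\frac12\|v\|^2$ for all $v$, or*

*(b) $\mu=1$ and $g(x)=O(\|x\|^2)$ near $0$.*

*Then there is a continuous convex function $d\ge0$ on $H$, with $d(0)=0$, such that*

$$K(p)+\mu\big(\langle p,x\rangle-d(x)\big)=g(x)\quad\text{for all }x\in H,\ p\in\partial d(x). \tag{7}$$

*In case (a), $d$ is $C^1$. In case (b), $d(x)=O(\|x\|^2)$ near $0$.*

*Proof:* The function $K$ is convex and satisfies $0\le K(p)\le\frac12\|p\|^2$, so it is continuous. For an affine function $\ell=\langle p,\cdot\rangle+\ell(0)$ put $J(\ell)=K(p)-\mu\ell(0)$. Then $J$ is convex and continuous, and (7) says that $J(\ell)=g(x)$ whenever $\ell$ supports $d$ at $x$.

Call a continuous convex $d$ a *subsolution* if $J(\ell)\le g(x)$ for all such $\ell$ and $x$. Equivalently,

$$d'(x;\mu x-v)-\mu d(x)\le h(v)+g(x)\quad\text{for all }x,v.$$

Since $g$ is continuous, this holds if and only if

$$e^{-\mu t}d(y(t))\le e^{-\mu s}d(y(s))+\int_s^te^{-\mu\tau}\big[h(v)+g(y(\tau))\big]d\tau \tag{8}$$

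for all $v$, all $s<t$, and all solutions of $y'=\mu y-v$.

Let $\mathcal C$ be the set of nonnegative subsolutions that are $o(\|x\|)$ at $0$. It contains the zero function. If $\ell$ supports a member $d$ of $\mathcal C$ at $x$, then $\ell(0)\le d(0)=0$, so

$$0\le K(p)\le J(\ell)\le g(x).$$

In case (a) this gives $d(x)\le\|p\|\,\|x\|\le\|x\|\sqrt{2g(x)}$. In case (b), take $v=0$ and $t=0$ in (8) and let $s\to-\infty$. We get

$$d(x)\le\int_0^1g(\tau x)\,\tau^{-2}d\tau,$$

and the right side is finite everywhere and $O(\|x\|^2)$ near $0$.

From now on let $d$ be the pointwise supremum of $\mathcal C$. It obeys the same bounds. Being finite, convex and lower semicontinuous, it is continuous. Inequality (8) passes to suprema, so $d$ belongs to $\mathcal C$.

Suppose that $\ell$ supports $d$ at $x_0$ and that $J(\ell)<c<g(x_0)$ for some $c$. Then $c>0$, so $\{g\le c\}$ is a closed convex neighborhood of $0$ that does not contain $x_0$. Choose a continuous affine function $m$ that is negative on this set and positive at $x_0$. For small $\delta>0$ we have $J(\ell+\delta m)<c$. Put

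$$\tilde d=\max(d,\ \ell+\delta m).$$

On the open half-space $\{m<0\}$, which contains $0$, we have $\tilde d=d$. At any other point $x$ we have $g(x)>c$. Every affine function supporting $\tilde d$ at such an $x$ is a convex combination of $\ell+\delta m$ and an affine function supporting $d$ at $x$, so its $J$-value is at most $g(x)$. Hence $\tilde d$ belongs to $\mathcal C$. But $\tilde d(x_0)>d(x_0)$, a contradiction. This proves (7).

In case (a), equation (7) reads

$$\|p+\mu x\|^2=2g(x)+2\mu d(x)+\mu^2\|x\|^2 .$$

Thus the convex set $\partial d(x)$ lies on a sphere, and so is a single point $p(x)$. A single-valued subdifferential of a continuous convex function is norm-to-weak continuous. Since $\|p(x)+\mu x\|$ is also continuous, $p$ is norm continuous. Q.E.D.

**Theorem 2.** *Let $S^*=H$ and $P_w\equiv P$. Let $\Phi$ be continuous and quasiconcave on $H$, and let it attain its maximum over $H$ at a point $a$ of $S$. Let $\nu$ satisfy $\langle\nu,v-a\rangle\ge0$ for all $v$ in $S$. If $S\ne H$, suppose also that $\Phi(a)-\Phi(w)=O(\|w-a\|^2)$ near $a$. Then there is exactly one admissible $f$ with*

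$$f^*=\Phi,\qquad\hat u=a,\qquad\nabla f(a)=\nu .$$

*If $S=H$, this $f$ is $C^1$.*

*Proof:* Uniqueness follows from Theorem 1. For existence, take $\langle P\cdot,\cdot\rangle$ as the inner product, representing $\nu$ accordingly, so that $P=I$. Normalize to $a=0$ and $\Phi(0)=0$. Apply the Lemma with $\mu=1$, $g=-\Phi$, and

$$h(v)=\tfrac12\|v\|^2+\langle\nu,v\rangle\ \text{ on }S,\qquad h=\infty\ \text{ elsewhere}.$$

If $S=H$, then $\nu=0$ and case (a) applies; otherwise case (b) applies.

Put $f(x)=\frac12\|x\|^2+\langle\nu,x\rangle+d(x)$. Then $0$ minimizes $f$ over $S$, we have $\nabla f(0)=\nu$, and the required regularity holds. Furthermore,

$$q_w(v)=\tfrac12\|v\|^2+\langle\nu,v\rangle+\max_{p\in\partial d(w)}\big[d(w)+\langle p,v-w\rangle\big]\le f(v).$$

Since $\partial d(w)$ is convex and weakly compact, the minimax theorem and (7) give

$$f^*(w)=\max_{p\in\partial d(w)}\big[d(w)-\langle p,w\rangle-K(p)\big]=\Phi(w).$$

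Q.E.D.

Remarks:

i) Daniel notes that $f^*$ may have maximizers other than $\hat u$. When $S=H$, $P$ is constant and $f^*$ is quasiconcave, Theorem 2 explains them. Each one is the minimizer of exactly one admissible functional having the same $f^*$.

ii) The growth condition on $\Phi$ is necessary for (b). In the normalization above, $d=O(\|x\|^2)$ forces the subgradients $p$ at $x$ to be $O(\|x\|)$, and $g(x)\le\frac12\|p\|^2+\langle p,x\rangle$.

iii) If $\Phi+\frac\Lambda2\langle P\cdot,\cdot\rangle$ is convex for some $\Lambda$, then $f$ has a Lipschitz gradient, whatever $S$ is. Indeed, replacing a path $x$ in (2) by $x\pm e^{-t}z$ leaves $x+x'$ unchanged, and this gives
$$f(w+z)+f(w-z)-2f(w)\le(1+\Lambda)\langle Pz,z\rangle .$$

The next theorem shows that quasiconcavity is the right hypothesis. Let $S=S^*=H$ and fix $a$ in $H$. We call a functional *$P$-complementary* if it equals $f^*$, with $P_w\equiv P$, for some admissible $C^1$ functional $f$ minimized at $a$. Here $P$ ranges over the bounded self-adjoint operators with a positive lower bound.

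**Theorem 3.** *Let $\Phi$ be continuous on $H$ and maximized at $a$. The following are equivalent.*

*(i) $\Phi$ is quasiconcave.*

*(ii) $\Phi$ is $P$-complementary for every $P$.*

*(iii) For some $P$, all the truncations $\min(\Phi,c)$ with $c\le\Phi(a)$ are $P$-complementary.*

*If $\dim H=1$, these conditions hold as soon as $\Phi$ is $P$-complementary for one $P$.*

*Proof:* By Theorem 2, (i) implies (ii) and (iii). For the converses take $a=0$.

Consider an admissible $C^1$ functional $f$ minimized at $0$, and renorm so that $P=I$. The function $d=f-q_0$ is convex and nonnegative, and (1) gives

$$f^*(0)-f^*(x)=\tfrac12\|\nabla d(x)\|^2+\big[\langle\nabla d(x),x\rangle-d(x)\big]. \tag{9}$$

Both terms on the right are nonnegative. It follows that the maximizers of $f^*$ form the convex set $\{d=0\}$. Applied to the truncations, this shows that (iii) implies (i).

The right side of (9) equals $\psi(\nabla d(x))$, where $\psi(p)=\frac12\|p\|^2+\sup_y[\langle p,y\rangle-d(y)]$ is convex. In one dimension, a convex function of a monotone function is quasiconvex. This proves the last assertion.

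Now assume (ii), and put $g=\Phi(0)-\Phi$. Fix a point $x_0$, a unit vector $e$, and numbers $t_1<0<t_2$. We must show that $g(x_0)\le\max_ig(x_0+t_ie)$.

For $0<\varepsilon\le1$ let $P$ multiply $e$ by $\varepsilon^2$ and be the identity on $e^\perp$. Let $f$ be a corresponding functional, and write

$$F_t(y)=f(x_0+y+te)-f(0),\qquad y\in e^\perp .$$

This function depends on $\varepsilon$ and is convex in $(y,t)$. By (1),

$$\varepsilon^{-2}\big(\partial_tF_t(y)\big)^2+\|\nabla F_t(y)\|^2=2F_t(y)+2g(x_0+y+te). \tag{10}$$

By (4), the right side is at most $4\|x\|^2+4g(x)$, where $x=x_0+y+te$. A continuous function is bounded on some neighborhood of a compact segment. Hence there are $M,\rho_0>0$, independent of $\varepsilon$, such that the right side of (10) is at most $M^2$ for $\|y\|\le2\rho_0$ and $t_1\le t\le t_2$. In this region

$$\|\nabla F_t\|\le M,\qquad|F_t-F_0|\le\varepsilon M(t_2-t_1).$$

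Fix $0<\rho\le\rho_0$ and put $\lambda=4M/\rho$. Below, the constants in $O(\cdot)$ may depend on $\rho$, but not on $\varepsilon$ or $t$. Let $y_\varepsilon$ maximize $F_0(y)-\frac\lambda2\|y\|^2$ over $\|y\|\le2\rho$ to within $\varepsilon$. Comparison with $y=0$ gives $\frac\lambda2\|y_\varepsilon\|^2\le M\|y_\varepsilon\|+\varepsilon$, so $\|y_\varepsilon\|\le\rho$ once $\varepsilon<M\rho$. For $z$ in $e^\perp$ with $\|z\|\le\rho$ we therefore have

$$\langle\nabla F_t(y_\varepsilon),z\rangle\le F_t(y_\varepsilon+z)-F_t(y_\varepsilon)\le\lambda\langle y_\varepsilon,z\rangle+\tfrac\lambda2\|z\|^2+O(\varepsilon).$$

Taking all $z$ of norm $\sqrt\varepsilon$, we find $\|\nabla F_t(y_\varepsilon)-\lambda y_\varepsilon\|=O(\sqrt\varepsilon)$. Thus (10) becomes

$$2g(x_0+y_\varepsilon+te)=\varepsilon^{-2}\big(\partial_tF_t(y_\varepsilon)\big)^2+\lambda^2\|y_\varepsilon\|^2-2F_0(y_\varepsilon)+O(\sqrt\varepsilon).$$

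The first term on the right is the square of a monotone function of $t$, and the next two do not depend on $t$. Hence

$$g(x_0+y_\varepsilon)\le\max_ig(x_0+y_\varepsilon+t_ie)+O(\sqrt\varepsilon).$$

Let $\varepsilon\to0$ and then $\rho\to0$, and use the continuity of $g$ at the three points $x_0$, $x_0+t_1e$ and $x_0+t_2e$. Q.E.D.

We now drop all convexity assumptions on $f$. We shall use Ekeland's principle [8] in the following form. If $\Psi$ is continuous and bounded below on $H$, then for each $w$ and each $\eta>0$ there is a point $y$ with

$$\Psi(y)+\eta\|y-w\|\le\Psi(w),\qquad\Psi(x)\ge\Psi(y)-\eta\|x-y\|\ \text{ for all }x.$$

The next proof compares slopes, in the spirit of [7, 12]. Taking square roots removes the unfavorable sign in (1), provided that $f^*\le\min f$.

**Theorem 4.** *Let $S=S^*=H$ and $P_w\equiv P$. Let $f_1$ and $f_2$ be $C^1$ functionals, not assumed convex, that have the same unique minimizer $a$ and satisfy $f_i^*\le f_i(a)$. Put $F_i=f_i-f_i(a)$ and $g_i=f_i(a)-f_i^*$. If $|g_1-g_2|\le\varepsilon$ on $H$, then*

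$$|F_1-F_2|\le2\sqrt{\varepsilon\min(F_1,F_2)}\quad\text{on }H. \tag{11}$$

*Consequently, if a $C^1$ functional $f$ has a unique minimizer, and $f^*$ is quasiconcave and maximized there, then $f-\frac12\langle P\cdot,\cdot\rangle$ is convex.*

*Proof:* We may assume $P=I$ and $\varepsilon>0$. Put $A=\sqrt{F_1+\varepsilon}$ and $B=\sqrt{F_2}$. By symmetry it suffices to prove $A\le B+\sqrt\varepsilon$.

If this fails at $w$, choose $\lambda>1$ with $A(w)>\lambda B(w)+\sqrt\varepsilon$. Apply Ekeland's principle at $w$ to $\Psi=\lambda B-\min(A,A(w))$, with $\eta<(\lambda-1)/\sqrt2$. The resulting point $y$ satisfies $\Psi(y)<-\sqrt\varepsilon\le\Psi(a)$. Thus $y\ne a$ and $0<B(y)<A(y)$. Since $\|\nabla f_i\|^2=2(F_i+g_i)$ and $g_2\ge0$, at $y$ we have

$$\|\nabla A\|^2=\frac{F_1+g_1}{2A^2}\le\frac12\Big(1+\frac{g_2}{A^2}\Big)\le\frac12\Big(1+\frac{g_2}{B^2}\Big)=\|\nabla B\|^2 .$$

Moving from $y$ in the direction $-\nabla B$ therefore decreases $\Psi$ at a rate of at least $(\lambda-1)\|\nabla B\|\ge(\lambda-1)/\sqrt2>\eta$. This contradicts the choice of $y$ and proves (11).

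For the last assertion, Theorem 2 supplies an admissible $C^1$ functional with the same minimizer and the same $f^*$. By (11) with $\varepsilon=0$, it equals $f$. Q.E.D.

The case $\mu=0$ of the Lemma yields the statements about gradient norms made in the Introduction.

**Theorem 5.** *(i) Every continuous quasiconvex $\sigma:H\to[0,\infty)$ that vanishes somewhere equals $\|\nabla u\|$ for some convex $C^1$ function $u$.*

*(ii) If $f$ is $C^1$ and bounded below on $H$, and $\|\nabla f\|$ is quasiconvex, then $f$ is convex.*

*Proof:* For (i), translate a zero of $\sigma$ to the origin and apply case (a) of the Lemma with $\mu=0$ and $g=\frac12\sigma^2$.

For (ii), put $\sigma=\|\nabla f\|$ and assume $\inf f=0$. We first claim that

$$f(x)-f(y)\le\sigma(x)\|x-y\|\quad\text{for all }x,y. \tag{12}$$

Otherwise $f(y)<f(x)-\eta\|x-y\|$ for some $\eta>\sigma(x)$. Ekeland's principle at $y$ gives a point $z$ with $\sigma(z)\le\eta$ and $f(z)+\eta\|z-y\|\le f(y)$. Then $f(z)<f(x)-\eta\|x-z\|$. This is impossible, since $\sigma\le\eta$ on the segment from $x$ to $z$.

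Let $0<r<1$. By Ekeland's principle, the quasiconvex function $\max(\sigma-r,0)$ vanishes somewhere. By (i) it equals $\|\nabla u_r\|$ for a convex $C^1$ function $u_r$ with minimum $0$. It suffices to show that $u_r\to f$ pointwise as $r\to0$.

First, $u_r\le f$. If $u_r(w)>f(w)$, apply Ekeland's principle at $w$ to $f-\min(u_r,u_r(w))$, with $\eta<r$. At the resulting point $y$ we have $u_r(y)>f(y)\ge0$, so $\nabla u_r(y)\ne0$. Hence $\|\nabla f(y)\|-\|\nabla u_r(y)\|=r>\eta$, which contradicts the choice of $y$.

Now fix $w$ and put $M=f(w)$. Since $u_r$ is convex, the problem $x'=-\nabla u_r(x)$, $x(0)=w$, has a solution for all $t\ge0$ [3]. It satisfies

$$\int_0^\infty\|x'\|^2dt\le u_r(w)\le M,\qquad\sigma(x)\le r+\|x'\|.$$

Its length up to time $t$ is at most $\sqrt{Mt}$. There is also a time $t$ in $[1,1/r]$ with $t\|x'(t)\|^2\le M/\log(1/r)$. For this $t$,

$$f(w)-f(x(t))\le\int_0^t(r+\|x'\|)\|x'\|\,ds\le\sqrt{Mr}+u_r(w).$$

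For any fixed $y$, (12) gives

$$f(x(t))-f(y)\le\Big(\sqrt r+\sqrt{M/\log(1/r)}\Big)\big(\|w-y\|+\sqrt M\big).$$

Adding these inequalities, we obtain $\liminf_{r\to0}u_r(w)\ge f(w)-f(y)$. Since $\inf f=0$, it follows that $u_r(w)\to f(w)$. Q.E.D.

Remarks:

iv) The function $u$ in (i) is unique up to a constant, by [12]. The lower bound in (ii) cannot be omitted, as $f(x)=x^3$ shows.

v) The passage from convex to quasiconvex data is not a matter of rescaling values, since a quasiconvex function need not be an increasing function of a convex one [4]. Note also that the criterion of [2] applies to no nonconstant Lipschitz function that is bounded below, whereas (ii) applies, for instance, to $\sqrt{1+\|x\|^2}$.

## 3. EXAMPLES

The first example applies the results to the boundary value problem treated in [5]. The others mark the limits of the theorems.

A) Let $S=S^*=H=H_0^1(0,1)$ and

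$$f(u)=\tfrac12\int_0^1u'(t)^2dt+\int_0^1\!\!\int_0^{u(t)}c(t,x)\,dx\,dt,$$

where $c$ and $c_u$ are continuous and $c_u\ge\gamma>-\pi^2$. Let $\langle Pu,u\rangle=\int_0^1(u'^2+\gamma u^2)\,dt$. Then $f$ is admissible, and

$$f(u)-q_{\hat u}(u)=\int_0^1\!\!\int_{\hat u(t)}^{u(t)}\big[c(t,x)-c(t,\hat u(t))-\gamma(x-\hat u(t))\big]dx\,dt .$$

By (9), the maximizers of $f^*$ are the zeros of this expression. If $c_u(t,\hat u(t))>\gamma$ for a dense set of $t$, the only zero is $\hat u$. In that case Theorem 1 shows that the lower bounds $f^*(w)$ alone determine $f$ among all admissible functionals, and hence determine the nonlinearity $c$.

At the other extreme, let $c(t,u)=\gamma u+b(t)$. Then $q_w=f$ for every $w$, so $f^*$ is constant and records only the minimum value. Thus $\hat u$ cannot in general be omitted from the data in Theorem 1.

B) Let $H=\mathbb R$ and $P=1$. Take first $S=S^*=[0,\infty)$ and $f(x)=bx+\frac k2x^2$, with $b\ge0$ and $k\ge1$. Then $\hat u=0$, $v_w=0$, and $f^*(w)=\frac12(1-k)w^2$ for every $b$. So $\nu=b$ cannot be omitted from the data either.

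Now take $S=S^*=\mathbb R$. For $0<k<\frac12$, the strongly convex functions $\frac k2x^2$ and $\frac{1-k}2x^2$ have the same minimizer, and both give $f^*(w)=\frac12k(1-k)w^2$. Uniqueness can therefore fail without the complementary inequality $f^*\le\min f$.

Finally, let $f_2(x)=\frac12x^2$ and $f_1(x)=\frac12x^2+b\big(\sqrt{x^2+\delta^2}-\delta\big)$, with $b,\delta>0$. By (9) we have $g_2=0$ and $0\le g_1\le\varepsilon$, where $\varepsilon=\frac12b^2+b\delta$. As $\delta\to0$, both sides of (11) tend to $b|x|$. Hence the exponent and the constant in (11) are best possible, even for admissible functionals.

C) Let $S=S^*=\mathbb R^2$, $P=I$, and $f(x)=\frac12\|x\|^2+\sqrt{1+x_1^2}+\sqrt{1+x_2^2}$. By (9), $f^*(0)-f^*(x)=\varphi(x_1)+\varphi(x_2)$, where

$$\varphi(s)=\frac{s^2}{2(1+s^2)}+1-\frac1{\sqrt{1+s^2}} .$$

This sum is less than $\frac32$ at $(2R,0)$ and at $(0,2R)$, but at their midpoint it tends to $3$ as $R\to\infty$. So $f^*$ is not quasiconcave. By Theorem 3, there is another operator $P$ for which it is not $P$-complementary.

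For a single fixed $P$ in two or more dimensions, we have no intrinsic description of the complementary functionals. Formula (2) does produce the only possible $f$ for a given candidate and maximizer, and this $f$ can then be tested directly.
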